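\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\MinHom}{\mathit{MinHom}}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\pr}{pr}

\title{A short proof of the dichotomy theorem for the\\
minimum cost homomorphism problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The minimum cost homomorphism problem $\MinHom(\Gamma)$ asks for a cheapest
solution of a system of constraints from a language $\Gamma$, when every
variable--value pair has a cost. Takhanov determined the languages for which
it can be solved in polynomial time and proved that all others are NP-hard.
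We give a short elementary proof of this theorem, including its algebraic
criterion. If $\Gamma$ has one of two explicit obstructions, then it encodes
the maximum independent set problem. If it has neither, then the solutions of
every satisfiable instance are the largest antichains of a partial order, and
one minimum cut finds a cheapest solution. The proof does not use Post's
classification, perfect graph theory, the bounded width theorem or linear
programming.
\end{abstract}

\section{Introduction}

In a constraint satisfaction problem (CSP), variables have to be given values
from a finite set $A$ so that prescribed tuples of variables land in
prescribed relations. The set $\Gamma$ of relations that may be prescribed is
the \emph{constraint language}, and the basic question is how the complexity
of the problem depends on it \cite{FV}. We consider the version in which
values have costs.

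\begin{defi}
For a finite constraint language $\Gamma$ over $A$, the minimization problem
$\MinHom(\Gamma)$ is defined as follows.

\noindent\textbf{Instance:} Variables $x_1,\dots,x_n$; constraints
$\rho(x_{i_1},\dots,x_{i_k})$ with $\rho\in\Gamma$; and weights
$w_{ia}\in\mathbb N$ for $1\le i\le n$ and $a\in A$.

\noindent\textbf{Solution:} A tuple $s\in A^n$ satisfying every constraint.
If none exists, this must be reported.

\noindent\textbf{Measure:} $\sum_i w_{is_i}$.
\end{defi}

The problem goes back to Gutin, Rafiey, Yeo and Tso \cite{GRYT}. It was
classified for undirected graphs in \cite{GHRY} and for all languages by
Takhanov \cite{T}. His proof uses Post's classification of Boolean clones, an
analysis of congruences, the strong perfect graph theorem and the ellipsoid
method. The simplest later proof that we know of, by Thapper and
\v{Z}ivn\'y \cite{TZ}, applies to a more general problem and rests on the
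bounded width theorem \cite{BK}.

We prove Takhanov's theorem from three textbook facts: the Galois
correspondence between relations and operations, the NP-hardness of maximum
independent set, and the polynomial solvability of minimum cut. The main
observation is that, in the tractable case, the graph of conflicts between
variable--value pairs is a comparability graph. This follows by tracing a
single solution around an odd closed walk.

Section~2 collects the reductions that we need, and Section~3 states the
theorem and defines the two obstructions. Section~4 proves hardness.
The algorithm is developed in Sections~5--7, with the central argument in
Section~6; at that point the dichotomy is established. Section~8 shows that
the obstructions give exactly Takhanov's criterion. Section~9 compares the
proof with earlier ones and records what it takes from them.

\section{Algebraic preliminaries}

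Throughout, $A$ is finite and $|A|\ge2$. A language $\Gamma$, possibly
infinite, is \emph{tractable} if $\MinHom(\Delta)$ can be solved in polynomial
time for all finite $\Delta\subseteq\Gamma$. It is \emph{NP-hard} if
$\MinHom(\Delta)$ is NP-hard for some finite $\Delta\subseteq\Gamma$.

We write $\langle\Gamma\rangle$ for the set of relations definable from
$\Gamma$ and equality by conjunction and existential quantification. Examples
are the projections $\pr_J\rho$ and the compositions
$\rho\circ\sigma=\{(x,z)\mid\exists y\ \rho(x,y)\wedge\sigma(y,z)\}$.
An operation \emph{preserves} $\rho$ if, applied coordinatewise to tuples of
$\rho$, it always returns a tuple of $\rho$. The operations preserving all
relations of $\Gamma$ form the set $\Pol(\Gamma)$, and the relations preserved
by all operations of $F$ form the set $\Inv(F)$. A \emph{clone} is a set of
operations that contains the projections and is closed under composition. It
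is \emph{conservative} if each of its operations always returns one of its
arguments, that is, preserves every subset of $A$.

\begin{thm}[\cite{BKKR,Ge}]\label{galois}
If $\Gamma$ contains all unary relations, then
$\langle\Gamma\rangle=\Inv(\Pol(\Gamma))$.
\end{thm}

Costs give one more standard way of defining relations (see \cite{U,TZ}).

\begin{defi}
A \emph{face} of a nonempty relation $\rho\subseteq A^k$ is the set of tuples
of $\rho$ that minimize a function $c(t)=c_1(t_1)+\dots+c_k(t_k)$, where
$c_j\colon A\to\mathbb N$.
\end{defi}

\begin{lem}\label{reduce}
Let $\Delta$ be finite, and let $\sigma$ belong to $\langle\Delta\rangle$ or
be a face of some $\rho\in\Delta$. Then $\MinHom(\Delta\cup\{\sigma\})$
reduces to $\MinHom(\Delta)$ in polynomial time.
\end{lem}

\begin{proof}
In the first case, replace each $\sigma$-constraint by its definition, using
fresh variables of weight zero. Remove equalities by merging variables and
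adding their weights.

In the second case, let $W$ exceed the sum of all weights. Replace each of the
$h$ constraints that use $\sigma$ by a $\rho$-constraint, and add $Wc_j$ to
the weights of its $j$th variable. The measure of every old solution rises by
the same amount $hW\min_\rho c$. Every other solution of the new instance has
measure at least $hW\min_\rho c+W$. So a new optimum is an old optimum, unless
the old instance has no solution.
\end{proof}

We say that $\Gamma$ \emph{simulates} the relations obtained from it by
finitely many steps of these two kinds. Every nonempty subset of $A$ is a face
of $A$, and the empty set is an intersection of two singletons. By
Theorem~\ref{galois}, $\Gamma$ therefore simulates every relation of
$\Inv(F)\supseteq\Gamma$, where $F=\Pol(\Gamma\cup2^A)$ is a conservative
clone. Thus $\Gamma$ is tractable, or NP-hard, exactly when $\Inv(F)$ is.

From now on, \emph{$F$ is a conservative clone and $\Gamma=\Inv(F)$}. In
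particular $\Gamma=\langle\Gamma\rangle$, and a relation stays in $\Gamma$
when its coordinates are restricted to arbitrary subsets of $A$. Since $F$ is
a clone, the least relation of $\Gamma$ containing tuples $t^1,\dots,t^k$ is
\begin{equation}\label{gen}
\{f(t^1,\dots,t^k)\mid f\in F\text{ is $k$-ary}\}.
\end{equation}

\section{Structure of tractable conservative clones}

By a \emph{pair} we mean an ordered pair $p=(a,b)$ of distinct elements of
$A$, and we put $\bar p=(b,a)$. In a coordinate associated with $p$ we write
$0$ for $a$ and $1$ for $b$. For example, $f$ \emph{acts as $\vee$ on $p$} if
$f(a,b)=f(b,a)=b$. A ternary operation $m$ is \emph{arithmetical on $p$} if
\[
m(x,x,y)=m(y,x,x)=m(y,x,y)=y\qquad\text{for all }x,y\in\{a,b\}.
\]

\begin{defi}[\cite{T}]
Let $M^o$ be the set of pairs on which some operation of $F$ acts as $\vee$
and some operation of $F$ acts as $\wedge$. The clone $F$ satisfies the
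\emph{necessary local conditions} if for each pair $p\notin M^o$ it has an
operation that is arithmetical on $p$. The graph $T_F$ has vertex set $M^o$,
and $p,q$ are adjacent in it if no operation of $F$ acts as $\vee$ on both.
\end{defi}

This is the theorem to be proved.

\begin{thm}[Takhanov \cite{T}]\label{main}
If $F$ satisfies the necessary local conditions and $T_F$ is bipartite, then
$\Inv(F)$ is tractable. In every other case $\Inv(F)$ is NP-hard.
\end{thm}

We shall work with relations instead of operations. For pairs $p,q$ let
\[
N_{pq}=\{00,01,10\},\qquad X_{pq}=\{01,10\},
\]
where the first coordinate is associated with $p$ and the second with $q$.
Since $X$ is the graph of negation,
\begin{equation}\label{comp}
X_{pq}\circ X_{qr}\circ X_{rs}=X_{ps},\qquad
N_{pq}\circ X_{qr}\circ X_{rs}=N_{pq}\circ X_{qr}\circ N_{rs}=N_{ps}.
\end{equation}

\begin{defi}[cf.\ \cite{KZ}]
The undirected graph $G$ has all pairs as vertices. It has an edge $pq$,
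possibly a loop, if $N_{pq}\in\Gamma$ or $X_{pq}\in\Gamma$. The edge is
\emph{soft} if $N_{pq}\in\Gamma$.
\end{defi}

By restricting coordinates we see that $p,q$ are adjacent if and only if some
relation of $\Gamma$ contains $01$ and $10$ but not $11$. If that relation
also contains $00$, the edge is soft. Each $p=(a,b)$ is adjacent to $\bar p$,
because $X_{p\bar p}$ is equality on $\{a,b\}$.

\begin{defi}
An \emph{obstruction} is either of the following:
\begin{itemize}
\item[(O1)] pairs $p,q,r$ and a ternary relation $\tau\in\Gamma$, with
coordinates associated with $p,q,r$, that contains $011$, $101$ and $110$ but
not $111$;
\item[(O2)] a soft edge in a non-bipartite connected component of $G$.
\end{itemize}
\end{defi}

The pairs in (O1) need not be distinct. Fixing one coordinate of $\tau$ to $1$
shows that the other two pairs are adjacent. Hence \emph{$p,q,r$ form a closed
walk of length three in $G$}.

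Theorem~\ref{main} is an immediate consequence of the next statement, whose
parts are proved in Sections~4, 7 and 8.

\begin{thm}\label{parts}
\leavevmode
\begin{itemize}
\item[(a)] If there is an obstruction, then $\Gamma$ is NP-hard.
\item[(b)] If there is no obstruction, then $\Gamma$ is tractable.
\item[(c)] There is no obstruction if and only if $F$ satisfies the necessary
local conditions and $T_F$ is bipartite.
\end{itemize}
\end{thm}

\section{The NP-hard case}

\begin{lem}\label{hard}
If $\Gamma$ simulates $N_{pq}$ for some $p,q$ in the same non-bipartite
component of $G$, then $\Gamma$ is NP-hard.
\end{lem}

\begin{proof}
The relation $X_{rs}$ is the face of $N_{rs}$ that minimizes the number of
zeros. So $\Gamma$ simulates $X_{rs}$ for every edge $rs$. As the component is
not bipartite, it contains a walk of even length from $q$ to $p$. Composing
$N_{pq}$ with the relations $X$ along this walk gives $N_{pp}$, by
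\eqref{comp}.

Given a graph, take a variable for each vertex and a constraint $N_{pp}$ for
each edge. Let the value $1$ have weight zero and all other values weight one.
The variables with value $1$ in an optimal solution form a maximum independent
set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{parts}(a)]
For (O2), the lemma applies directly. For (O1), restrict $\tau$ to
$\{0,1\}^3$ and minimize the number of zeros. The resulting face is
$\{011,101,110\}$, and its projection to the first two coordinates is
$\{01,10,11\}=N_{\bar p\bar q}$. Both $\bar p$ and $\bar q$ lie in the
component of the odd closed walk $p,q,r$, so the lemma applies again.
\end{proof}

\section{Binary projections and consistency}

In this section we assume only that (O1) does not occur. Indices $i,j,k$ are
allowed to coincide, and $\pr_{ij}\rho=\{(t_i,t_j)\mid t\in\rho\}$.

\begin{lem}\label{binary}
Let $\rho\in\Gamma$. If $(t_i,t_j)\in\pr_{ij}\rho$ for all $i,j$, then
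$t\in\rho$.
\end{lem}

\begin{proof}
Otherwise take a minimal set $J$ of coordinates with $t|_J\notin\pr_J\rho$.
Then $|J|\ge3$. By minimality, for each $j\in J$ some tuple of $\pr_J\rho$
differs from $t|_J$ exactly at $j$; let $a_j$ be its value there. In
$\pr_J\rho$, fix all but three coordinates to their values in $t$, and project
to those three. This gives (O1) for the corresponding pairs $(a_j,t_j)$.
\end{proof}

The next lemma is the usual argument for path consistency \cite{FV,JCC}.

\begin{lem}\label{consistency}
Let $S\subseteq A^n$ be the set of solutions of an instance over $\Gamma$. All
the relations $\pr_{ij}S$ can be computed in polynomial time.
\end{lem}

\begin{proof}
By Lemma~\ref{binary}, each constraint can be replaced by its binary
projections. Intersecting those on the same variables, we obtain relations
$\rho_{ij}\in\Gamma$ such that
\[
S=\{s\mid (s_i,s_j)\in\rho_{ij}\text{ for all }i,j\},
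\]
where $\rho_{ji}$ is the transpose of $\rho_{ij}$ and $\rho_{ii}$ is contained
in equality. As long as this removes something, replace some $\rho_{ij}$ by
$\rho_{ij}\cap(\rho_{ik}\circ\rho_{kj})$ and update its transpose. The
properties just listed are kept, and after at most $n^2|A|^2$ replacements
\begin{equation}\label{pc}
\rho_{ij}\subseteq\rho_{ik}\circ\rho_{kj}\qquad\text{for all }i,j,k.
\end{equation}

We claim that now $\rho_{ij}=\pr_{ij}S$. Call $t\in A^J$ \emph{consistent} if
$(t_i,t_j)\in\rho_{ij}$ for all $i,j\in J$. By \eqref{pc},
$(a,b)\in\rho_{ij}$ implies $(a,a)\in\rho_{ii}$ and $(b,b)\in\rho_{jj}$. So
each element of $\rho_{ij}$ is consistent on $\{i,j\}$, and it suffices to
extend a consistent $t\in A^J$, $J\ne\emptyset$, to one more index $k$. That
is, we must show that $t$ belongs to
\[
\sigma=\{u\in A^J\mid \exists y\ (u_l,y)\in\rho_{lk}\text{ for all }l\in J\}
\in\Gamma .
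\]
For $i,j\in J$, \eqref{pc} provides $y$ with $(t_i,y)\in\rho_{ik}$ and
$(t_j,y)\in\rho_{jk}$. For every other $l\in J$, the inclusion
$\rho_{ik}\subseteq\rho_{il}\circ\rho_{lk}$ provides $u_l$ with
$(u_l,y)\in\rho_{lk}$. Hence $(t_i,t_j)\in\pr_{ij}\sigma$, and $t\in\sigma$ by
Lemma~\ref{binary}.
\end{proof}

\section{Odd walks in conflict graphs}

Assume that there is no obstruction, and consider an instance with solution
set $S\neq\emptyset$. Note that $S\in\Gamma$. We identify a solution $s$ with
the set $\{(i,s_i)\mid 1\le i\le n\}$.

\begin{defi}
The vertices of the \emph{conflict graph} are the elements $(i,a)$ that belong
to some solution. Two vertices are adjacent if no solution contains both.
\end{defi}

This graph has no loops, and an independent set contains at most one vertex
$(i,a)$ for each $i$. By Lemma~\ref{binary}, \emph{the independent sets of
size $n$ are exactly the solutions}.

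\begin{defi}
A closed walk $v_0,v_1,\dots,v_\ell=v_0$ is \emph{unchorded} if, for every $k$
modulo $\ell$, the vertices $v_{k-1}$ and $v_{k+1}$ are non-adjacent. They may
be equal.
\end{defi}

\begin{thm}\label{walk}
The conflict graph has no unchorded closed walk of odd length.
\end{thm}

\begin{proof}
Suppose that $v_k=(i_k,b_k)$ is such a walk, of odd length $\ell$. For each
$k$ modulo $\ell$, choose a solution containing $v_{k-1}$ and $v_{k+1}$, and
let $a_k$ be its value at $i_k$. This solution does not contain $v_k$, so
$p_k=(a_k,b_k)$ is a pair. The relation $R_k=\pr_{i_ki_{k+1}}S\in\Gamma$
contains $(a_k,b_{k+1})$ and $(b_k,a_{k+1})$, but not $(b_k,b_{k+1})$. Thus
the $p_k$ form an odd closed walk in $G$. Since (O2) does not occur,
\emph{no soft edge meets any $p_k$}. In particular $(a_k,a_{k+1})\notin R_k$.

We follow three sequences of values along the walk. For $0\le k\le\ell$, let
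$(c_k,d_k)$ be $(b_k,a_k)$ if $k$ is even and $(a_k,b_k)$ if $k$ is odd. Fix
one solution with value $a_0$ at $i_0$, and let $e_k$ be its value at $i_k$.
Then for $k<\ell$
\begin{equation}\label{three}
(c_k,c_{k+1}),\ (d_k,d_{k+1}),\ (e_k,e_{k+1})\in R_k,
\qquad (c_k,d_{k+1})\notin R_k .
\end{equation}
The third sequence starts at $e_0=a_0=d_0$. Because $\ell$ is odd, it ends at
$e_\ell=a_0=c_\ell$.

Put $D_k=\{c_k,d_k,e_k\}$. Let $Q_0$ be equality on $D_0=\{c_0,d_0\}$, and let
\[
Q_{k+1}=(Q_k\circ R_k)\cap(D_0\times D_{k+1}).
\]
Each $Q_k$ belongs to $\Gamma$ and contains $(c_0,c_k)$, $(d_0,d_k)$ and
$(d_0,e_k)$. We show by induction that \emph{no value $t$ has both $(c_0,t)$
and $(d_0,t)$ in $Q_k$}. For $k=\ell$ this is a contradiction, since
$t=c_\ell=e_\ell$ is such a value.

The claim is clear for $k=0$. If it holds for $k$, then $Q_k$ relates $c_0$ to
neither $d_k$ nor $e_k$, and so only to $c_k$. By \eqref{three},
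$(c_0,d_{k+1})\notin Q_{k+1}$. Suppose that $(c_0,t),(d_0,t)\in Q_{k+1}$. Then
$t\ne d_{k+1}$, and $Q_{k+1}$ contains $(d_0,t)$, $(d_0,d_{k+1})$ and
$(c_0,t)$, but not $(c_0,d_{k+1})$. This is a soft edge between
$(d_0,c_0)=p_0$ and $(t,d_{k+1})$, which is impossible.
\end{proof}

\section{Completion of the polynomial case}

It remains to apply two classical results. We include proofs of both.

\begin{lem}[Ghouila-Houri \cite{Gh}, Gilmore and Hoffman \cite{GH}]
\label{orient}
A finite loopless graph with no unchorded closed walk of odd length has a
transitive orientation, and one can be found in polynomial time.
\end{lem}

\begin{proof}
Consider both directions $uv$ and $vu$ of every edge. Allow a \emph{step} from
$uv$ to $vw$ whenever $u$ and $w$ are non-adjacent; in particular there is a
step from $uv$ to $vu$. By hypothesis, no closed sequence of steps has odd
length. A step from $uv$ to $vw$ can be undone in three steps, through
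$vw,wv,vu,uv$. So the undirected graph of steps has no odd closed walk either,
and we can $2$-colour it. One colour class is an orientation with the property
\begin{equation}\label{qt}
u\to v\to w\quad\Longrightarrow\quad u\text{ and }w\text{ are adjacent}.
\end{equation}
Such an orientation is transitive if it has no directed triangle.

Fix a vertex $z$, with set of in-neighbours $I$ and set of out-neighbours $O$.
By \eqref{qt}, every vertex of $I$ is adjacent to every vertex of $O$. Reverse
all arcs from $O$ to $I$. We claim that if a path $u\to v\to w$ of the new
orientation uses a reversed arc, then $u\to w$. By symmetry, suppose that
$u\to v$ is reversed, so that $u\in I$ and $v\in O$. Then $z\to v\to w$ was a
path before the reversal, and therefore $w\in I\cup O$. No arc goes from $O$
to $I$ any longer. Hence $w\in O$ and $u\to w$, as claimed.

It follows that the reversal preserves \eqref{qt} and creates no directed
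triangle. It also destroys all directed triangles through $z$. Performing it
once for each vertex in turn gives a transitive orientation.
\end{proof}

\begin{lem}[cf.\ \cite{P}]\label{antichain}
In a finite partial order with weights $\omega_v\ge0$, an antichain of maximum
weight can be found by one minimum cut computation.
\end{lem}

\begin{proof}
Consider variables $y_v,z_v\in\{0,1\}$ subject to $y_v\le z_v$ for all $v$,
and $z_u\le y_v$ for all $u<v$. For any feasible assignment, the set
$K=\{v\mid y_v=0,\ z_v=1\}$ is an antichain. Every antichain $K$ arises in
this way: let $z_v=1$ when $v\ge u$ for some $u\in K$, and let $y_v=1$ when
$v>u$ for some $u\in K$.

Form a network on these variables, a source and a sink. For each inequality
add an arc of infinite capacity from its left side to its right side. For each
$v$ add arcs of capacity $\omega_v$ from the source to $z_v$ and from $y_v$ to
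the sink. If the source side is read as the value $1$, the finite cuts are the
feasible assignments. The capacity of such a cut is
$\sum_v\omega_v(1-z_v+y_v)=\sum_{v\notin K}\omega_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{parts}(b)]
Using Lemma~\ref{consistency}, decide whether the instance has a solution and,
if so, construct its conflict graph. By Theorem~\ref{walk} and
Lemma~\ref{orient}, we can orient this graph transitively. The solutions are
then the antichains of size $n$, and no antichain is larger.

Let $W$ exceed the sum of all $w_{ia}$, and give the vertex $(i,a)$ the weight
$W-w_{ia}$. A solution of measure $C$ has weight $nW-C>(n-1)W$, whereas a
smaller antichain has weight at most $(n-1)W$. So Lemma~\ref{antichain}
returns an optimal solution.
\end{proof}

\begin{rem}
The algorithm never consults $F$. It runs in polynomial time even if $A$ and
the constraint relations, given as lists of tuples, are part of the input,
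provided that the relations come from a language without obstructions.
\end{rem}

\section{The algebraic criterion}

We now translate the obstructions into the terms of Theorem~\ref{main}.

\begin{lem}\label{induced}
A pair $p$ belongs to $M^o$ if and only if neither $p$ nor $\bar p$ has a loop
in $G$. The graph $T_F$ is the subgraph of $G$ induced by $M^o$.
\end{lem}

\begin{proof}
Apply \eqref{gen} to the tuples $01$ and $10$. It shows that $p,q$ are
non-adjacent in $G$ if and only if some $f\in F$ has $f(0,1)=1$ on $p$ and
$f(1,0)=1$ on $q$. For $q=p$ this says that $f$ acts as $\vee$ on $p$. Since
$\vee$ on $\bar p$ is $\wedge$ on $p$, the first statement follows.

Let $p,q\in M^o$, and let $g,h\in F$ act as $\vee$ on $p$ and on $q$
respectively. If $f$ is as above, then $f(h(x,y),g(x,y))$ acts as $\vee$ on
both pairs. Conversely, an operation acting as $\vee$ on both can serve as
$f$.
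\end{proof}

\begin{lem}\label{components}
Suppose that $G$ has no soft loop. Then $M^o$ is a union of components of $G$
and contains the ends of all soft edges. Moreover, (O2) occurs if and only if
$T_F$ is not bipartite.
\end{lem}

\begin{proof}
Let $p\notin M^o$. Then $p$ or $\bar p$ has a loop, which is not soft, so
$X_{pp}=X_{\bar p\bar p}\in\Gamma$. An edge $pq$ cannot be soft, because
$N_{qp}\circ X_{pp}\circ N_{pq}=N_{qq}$ would be a soft loop. Hence
$X_{qp}\circ X_{pp}\circ X_{pq}=X_{qq}$ belongs to $\Gamma$, and
$q\notin M^o$. This proves the first statement, and shows that a component as
in (O2) lies inside $T_F$.

Conversely, an odd closed walk in $T_F$ has a soft edge. Otherwise, composing
the relations $X$ along it would give a loop at a vertex of $M^o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{parts}(c)]
A soft loop at $p$ is an instance of (O2). It also violates the local
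conditions: $p\notin M^o$, and an operation arithmetical on $p$ would map the
tuples $10,00,01$ of $N_{pp}$ to $11$. So we may assume that there is no soft
loop. By Lemma~\ref{components} we may also assume that $T_F$ is bipartite and
that (O2) does not occur, since otherwise both sides of (c) are false. We must
show that the local conditions hold if and only if (O1) does not occur.

Suppose that the local conditions hold and that $p,q,r,\tau$ are as in (O1).
The component of $p,q,r$ is not bipartite, so it lies outside $M^o$ and has no
soft edge. Hence $X_{pq},X_{pr}\in\Gamma$, and some $m\in F$ is arithmetical
on $p$. The operation $m(x,m(x,y,z),z)$ acts on $p$ as the Boolean majority
function. It preserves the bijections $X_{pq}$ and $X_{pr}$, so it acts in the
same way on $q$ and $r$. It therefore maps $011,101,110\in\tau$ to
$111\notin\tau$, a contradiction.

Conversely, suppose that (O1) does not occur, and let $p\notin M^o$. Let
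$\rho\subseteq\{0,1\}^8$ consist of the truth tables on $p$ of the ternary
operations of $F$. By \eqref{gen}, $\rho\in\Gamma$. No soft edge meets $p$ or
$\bar p$, so no binary projection of $\rho$ has exactly three elements. Each
is thus a product of two sets, equality or disequality. The Boolean
arithmetical function $\alpha$ preserves all of these, since it is
conservative and commutes with negation. By Lemma~\ref{binary}, $\alpha$
preserves $\rho$. Applying $\alpha$ to the truth tables of the three
projections, we find that the truth table of $\alpha$ lies in $\rho$. So some
operation of $F$ is arithmetical on $p$.
\end{proof}

This completes the proof of Theorems~\ref{parts} and~\ref{main}.

\section{Related work and open problems}

From Takhanov \cite{T} we keep the graph on pairs, the use of the
microstructure graph (the complement of our conflict graph), and the passage
from an odd cycle to the pairs $p_k$ that opens the proof of
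Theorem~\ref{walk}. He excludes odd holes and antiholes in order to apply the
strong perfect graph theorem. Excluding closed \emph{walks} of the same shape
gives a comparability graph, for which optimization is elementary. The
induction on $Q_k$ replaces his theory of arithmetical deadlocks.
Lemma~\ref{binary} replaces the construction of global tournament,
arithmetical and majority operations. Sections~4 and~8 avoid the case analysis
of Boolean clones and the hardness results for special classes of graphs.

The dichotomy also follows from the classification of conservative valued
CSPs. Kolmogorov and \v{Z}ivn\'y \cite{KZ} obtained that classification using
Takhanov's result that a majority polymorphism is necessary for tractability,
together with a reduction to submodular minimization. Thapper and
\v{Z}ivn\'y \cite{TZ} derived it from their analysis of Sherali--Adams
relaxations, which depends on linear programming duality and the bounded width
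theorem. Both results are more general than the one proved here. For digraphs,
Hell and Rafiey \cite{HR} gave a combinatorial classification.

Several other ingredients are borrowed. Loops and soft edges come from
\cite{KZ}, and Lemma~\ref{components} parallels Lemma~15 of the arXiv version
of that paper. Relations of the same form as $Q_k$ are used there to construct
a ternary multimorphism. Uppman \cite[Lemma~20]{U} used costs to turn $N$ into
$X$ in proving hardness when the pair graph is not bipartite, and
Lemma~\ref{hard} follows this idea. The minimal counterexample in
Lemma~\ref{binary} is the one behind the Baker--Pixley theorem \cite{BP}.
Reductions of $\MinHom$ to independent sets and to cuts appear, for graphs, in
\cite{GRYT,GHRY}. The removal of directed triangles in Lemma~\ref{orient}
plays the role that the passage from tournaments to linear orders plays in
\cite{CCJ}. What we have not found in earlier work is the description of the
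solutions as largest antichains for all tractable languages, the induction
proving Theorem~\ref{walk}, and the direct treatment of (O1) in Sections~4
and~8.

We close with two questions.

1. Can the whole classification of conservative valued CSPs be proved in a
similarly elementary way? The largest antichains of a partial order form a
distributive lattice, so one would look for an orientation that makes the
objective function submodular on this lattice.

2. For which $\Gamma$ can $\MinHom(\Gamma)$ be approximated within a constant
factor? Kozik and \v{Z}ivn\'y \cite{KoZ} treat languages with a conservative
majority polymorphism and leave the general case open.

\end{document}
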